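# Sharp minimal segment lengths for adaptive LASSO multiphase quantile regression without moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiphase quantile regression is recommended when the errors may have no moments. Its theory requires every candidate segment to contain at least a power of the sample size $n$. We determine how short the segments may really be. With two or more change-points and errors of tail index $0<\alpha<1$, the sharp threshold is $\kappa(1-\alpha)\log n/\log\log n$, where $\kappa=1$ for bounded regressors and $\kappa=2$ for Gaussian regressors. Above it, the estimator has the oracle properties. Below it, a change-point is missed by a distance of order $n$. The method works for all error laws exactly when the minimal length is at least of order $\log n$. The adaptive LASSO penalty leaves these thresholds unchanged. For bounded regressors and polynomial tails, adding a constant to its weights makes a bounded length sufficient. We also obtain sharp thresholds for selecting the number of phases.

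## 1 Introduction

Consider the regression model with $K^0+1$ phases
$$
Y_i=b^0_r+X_i^t\phi^0_r+\varepsilon_i,\qquad l^0_{r-1}<i\le l^0_r,\quad r=1,\dots,K^0+1,\tag{1}
$$
where $l^0_0=0$, $l^0_{K^0+1}=n$, and the errors have $\tau$th quantile zero for a fixed $\tau\in(0,1)$. Ciuperca (2013) estimates the change-points $l^0_r$ by minimizing the check loss plus an adaptive LASSO penalty, whose weights are recomputed on each candidate segment. The check loss is chosen so that the errors need no moments. The search, however, is restricted to segments with at least $m_n=n^a$ observations, $a>1/2$.

We ask how much of the robustness is due to this restriction. What is the smallest $m_n$ for which the method works?

Suppose that $K^0\ge2$ and $\mathbb P[|\varepsilon|>t]=t^{-\alpha+o(1)}$ with $0<\alpha<1$. The answer is
$$
\kappa(1-\alpha)\frac{\log n}{\log\log n},\tag{2}
$$
where $\kappa$ depends only on the tails of the regressors. The threshold does not depend on $\tau$, on the number of regressors, on the sizes of the changes or on the tuning parameters.

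The mechanism is leverage. In a segment of length $m$, one observation determines the fit if the regressors of the others lie close to a hyperplane. This has probability $m^{-m/\kappa}e^{O(m)}$. The sample contains about $n^{1-\alpha}$ errors much larger than $n$. If one of them falls on such an observation, fitting it saves more loss than locating two true changes. Balancing the two quantities gives (2).

The same mechanism affects the selection of $K^0$ even when the errors have many moments. For unpenalized quantile regression with a Schwarz term $(\log n)^2$, the threshold is $\kappa\log n/\log\log\log n$ for every polynomial tail.

Earlier results on these estimators give sufficient conditions. Bai (1998), for median regression, and Ciuperca (2013, 2014) take $m_n$ to be a power of $n$. Oka and Qu (2011) and Aue et al. (2017) take it proportional to $n$. Lee et al. (2018), Mukherjee et al. (2021) and Cho and Li (2026) study robust estimation of a single change. We shall see that with one change the phenomenon does not occur in model (1).

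In the location model, Fearnhead and Rigaill (2019) show that a penalized unbounded loss isolates any sufficiently large outlier, and they propose a bounded loss. Jula Vanegas et al. (2022) avoid the difficulty by using signs. For a single regression with a fixed design, the connection between leverage, breakdown and tail behaviour of the $L_1$ estimator is due to He et al. (1990); see also Mizera and Müller (1999). Our starting point is their type of breakdown condition, whose probability we evaluate under a random design. To our knowledge, neither a necessary growth rate for $m_n$ nor a logarithmic sufficient rate without moments was known for model (1).

We use the following notation. The check function is $\rho(x)=x(\tau-\mathbb 1_{x<0})$, and $\tau_*=\min(\tau,1-\tau)$. We put $Z_i=(1,X_i^t)^t$ and $\theta=(b,\phi^t)^t$. An interval $I=(l,k]$ is a set of consecutive integers, $|I|$ is its cardinality, and $\|\cdot\|$ is the Euclidean norm. The positive constants $c,C$ may depend on the model and on the fixed tuning constants, and may change from line to line. "With high probability" means with probability tending to one.

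Section 2 studies how much loss a segment can save by overfitting. Section 3 treats the multiphase model with $K^0$ known, and Section 4 the selection of $K^0$. Section 5 gives examples. The proofs are in Section 6.

## 2 Overfitting in a single phase

We make two assumptions throughout.

**(A1)** The $X_i$ are i.i.d. in $\mathbb R^p$, with $p\ge1$ fixed, and have a density $f_X$ of one of two types:

- for some $\beta\in(1,\infty)$, $\;ce^{-C\|x\|^\beta}\le f_X(x)\le Ce^{-c\|x\|^\beta}$ for all $x$;
- $f_X$ is bounded, has bounded support, and is bounded away from zero on some ball. We then put $\beta=\infty$.

Define $\kappa$ by $1/\kappa+1/\beta=1$. A nondegenerate Gaussian design has $\kappa=2$.

**(A2)** The $\varepsilon_i$ are i.i.d. and independent of the regressors, with $\mathbb P[\varepsilon<0]=\tau$. They have a continuous positive density $f$ in a neighbourhood of $0$.

Let $L(t)=-\log\mathbb P[|\varepsilon|>t]$. The next assumption is used only where it is stated.

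**(A3)** As $t\to\infty$, $\;L(t)/\log t\to\alpha\in[0,\infty)$ and $\log L(t^2)\sim\log L(t)$.

If $\alpha>0$, the second condition is automatic and $\log L(t)\sim\log\log t$. The case $\alpha=0$ includes tails such as $1/\log t$.

For an interval $I$ and $u\in\mathbb R^{p+1}$, put
$$
R_I(u)=\sum_{i\in I}\big[\rho(\varepsilon_i-Z_i^tu)-\rho(\varepsilon_i)\big],\qquad G(I)=-\min_uR_I(u).
$$
We call $G(I)$ the *gain* of $I$. It satisfies $0\le G(I)\le\sum_{i\in I}|\varepsilon_i|$. Almost surely, the identity of Knight (1998) gives $R_I(u)=D_I(u)-u^tW_I$, where
$$
W_I=\sum_{i\in I}(\tau-\mathbb 1_{\varepsilon_i<0})Z_i,\qquad D_I(u)=\sum_{i\in I}\big(|Z_i^tu|-|\varepsilon_i|\big)_+\mathbb 1_{\varepsilon_iZ_i^tu>0}.
$$

### 2.1 The gain of one interval

The first lemma controls long intervals.

**Lemma 2.1.** *There is $c_0>0$ such that the following hold for all $m=|I|\ge1$ and $x\in(0,1]$.*

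*(i) With probability at least $1-Ce^{-cmx}$, $\;D_I(u)\ge2c_0mx\|u\|$ for all $\|u\|\ge x$.*

*(ii) With probability at least $1-Ce^{-cmx^2}$, $\;R_I(u)\ge c_0mx(\|u\|-2x)$ for all $u$.*

The second bounds the probability that $k$ given observations outweigh the others.

**Lemma 2.2.** *For $1\le k\le m$,*
$$
\mathbb P\Big[\exists u:\ \sum_{i\le k}|Z_i^tu|>\tau_*\sum_{k<i\le m}|Z_i^tu|\Big]\le C^m(k/m)^{m/\kappa}.
$$

This leads to the main estimate, which assumes nothing about the tails of the errors.

**Proposition 2.3.** *Let $m=|I|\ge1$, let $T>0$ satisfy $L(T)\ge1$, and put $H=\min(m,L(T))$. Then*
$$
\mathbb P[G(I)>mT]\le e^{-L(T)}\,C^mH^{-m/\kappa},\tag{3}
$$
$$
\mathbb P\Big[G(I)\ge\frac{\tau_*mT}{4H}\Big]\ge e^{-L(T)}\,c^mH^{-m/\kappa}.\tag{4}
$$

### 2.2 The largest gain of a short interval

Put $h_n=\lceil A\log n\rceil$, where the constant $A$ will be fixed in Lemma 3.1. An interval is *short* if $|I|<h_n$. Given integers $m_n\ge1$, let
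$$
\Gamma(J)=\max\{G(I):\ I\subset J,\ m_n\le|I|<h_n\},\qquad \Gamma_n=\Gamma((0,n]),
$$
with $\max\emptyset=0$.

**Proposition 2.4.** *Assume (A3). Let $J_n\subset(0,n]$ be deterministic intervals with $|J_n|\ge cn$. Let $t_n/\log n\to\infty$ and $\log t_n/\log n\to\zeta\in[0,1]$.*

*(i) If $\alpha\zeta>1$, then $\Gamma(J_n)=o_{\mathbb P}(t_n)$ for every sequence $(m_n)$.*

*(ii) If $\alpha\zeta<1$, put*
$$
\mu_n(t_n)=\kappa(1-\alpha\zeta)\frac{\log n}{\log L(t_n/\log n)}.
$$
*In probability, $\Gamma(J_n)/t_n$ tends to $0$ if $\liminf m_n/\mu_n(t_n)>1$, and to $\infty$ if $\limsup m_n/\mu_n(t_n)<1$.*

## 3 Minimal length for the multiphase model

Let $I^0_r=(l^0_{r-1},l^0_r]$ and $n_r=|I^0_r|$, and let $M_r$ be the middle third of $I^0_r$. From now on we also assume:

**(A4)** The number $K^0$ and the parameters $\theta^0_r$ are fixed, with $\theta^0_r\ne\theta^0_{r+1}$. Each $n_r/n$ has a positive limit, and $m_n\le\min_rn_r$.

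Put $Q_I(\theta)=\sum_{i\in I}\rho(Y_i-Z_i^t\theta)$, and let $\tilde\theta_I$ minimize $Q_I$, with slopes $\tilde\phi_{I,j}$. The cost of the segment $I$ is
$$
S(I)=\min_{\theta\in\mathbb R^{p+1}}\Big\{Q_I(\theta)+\lambda_{|I|}\sum_{j=1}^p\big(w_0+|\tilde\phi_{I,j}|^{-g}\big)|\phi_j|\Big\},\qquad\lambda_m=\lambda m^\gamma .\tag{5}
$$
Here $\lambda\ge0$, $0\le\gamma<1/2$, $g\ge1$, $w_0\ge0$, and $0\cdot\infty=0$. All minimizers may be chosen in any measurable way.

The estimator of Ciuperca (2013) has $w_0=0$, and $\lambda=0$ gives unpenalized quantile regression. The minimization is unconstrained, as in the usual linear programming routines. If $\theta$ were confined to a known bounded set, a segment could gain at most $C\sum_I\|Z_i\|$ and our question would not arise.

A segmentation $\mathbf l=(l_1,\dots,l_K)$, with $l_0=0$ and $l_{K+1}=n$, is *admissible* if every $l_r-l_{r-1}$ is at least $m_n$. Its cost is $S^*(\mathbf l)=\sum_rS((l_{r-1},l_r])$. In this section $\hat{\mathbf l}$ minimizes $S^*$ over admissible segmentations with $K=K^0$, and $\hat\theta_r$ attains (5) on $\hat I_r=(\hat l_{r-1},\hat l_r]$.

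Let $\mathcal A_r$ index the intercept and the nonzero slopes of $\theta^0_r$, and let $\Upsilon=\mathbb E[Z_1Z_1^t]$. We say that the estimator has the *oracle properties* if, for every $r$:

* **(O1)** $\hat l_r-l^0_r=O_{\mathbb P}(1)$ and $\hat\theta_r-\theta^0_r=O_{\mathbb P}(n^{-1/2})$.
* **(O2)** If $\lambda>0$ and $2\gamma+g>1$, then with high probability $\hat\theta_r$ and $\theta^0_r$ have the same zero slopes, and
$$\sqrt{n_r}\,(\hat\theta_r-\theta^0_r)_{\mathcal A_r}\xrightarrow{\mathcal L}\mathcal N\big(0,\ \tau(1-\tau)f(0)^{-2}(\Upsilon_{\mathcal A_r})^{-1}\big).$$

Let $\mathcal E_n$ be the event that the estimated segmentation contains a short segment. When $K=K^0$ and $n$ is large, $\mathcal E_n$ implies that some true change-point is at distance at least $cn$ from all the estimated ones.

An interval is *pure* if it lies within one phase. Put $\mathcal S_0=\sum_{i\le n}\rho(\varepsilon_i)$ and
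$$
d(\mathbf l)=\max_{1\le r\le K^0}\ \min_{0\le j\le K+1}|l_j-l^0_r|,\qquad
\Gamma^*_n=\max_{\substack{I\text{ pure}\\ m_n\le|I|<h_n}}\Big(\sum_{i\in I}\rho(\varepsilon_i)-S(I)\Big)_+ .
$$
The penalty is nonnegative, so $\Gamma_n^*\le\Gamma_n$.

**Lemma 3.1.** *If $A$ is large enough, there are variables $0\le\xi_n=O_{\mathbb P}(\log n)$ such that the following hold with high probability.*

*(i) Every admissible $\mathbf l$, with any number $K$ of change-points, satisfies*
$$
S^*(\mathbf l)\ge\mathcal S_0+c\,d(\mathbf l)-(K+K^0+1)(\xi_n+\Gamma^*_n).
$$
*The term $\Gamma^*_n$ can be omitted if $K\le1$ or if $\mathbf l$ has no short segment.*

*(ii) If $w_0=0$, every interval satisfies*
$$
S(I)\le\min Q_I+C(|I|+\log n),\qquad \min Q_I\le\sum_{i\in I}\rho(\varepsilon_i)+C(|I|+\log n).
$$

*(iii) Every pure interval with $|I|\ge\sqrt n$ satisfies $S(I)\le\sum_{i\in I}\rho(\varepsilon_i)+C\lambda_n$.*

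The behaviour of the estimator is therefore decided by the gains of the short intervals.

**Proposition 3.2.** *(i) If $K^0\le1$, or if $\Gamma^*_n=o_{\mathbb P}(n)$, the estimator has the oracle properties.*

*(ii) If $K^0\ge2$ and $w_0=0$, there is a constant $C_1>0$ such that $\mathbb P[\Gamma(M_1)>C_1n,\ \mathcal E_n^c]\to0$.*

In particular, a single change-point needs no minimal length, whatever the error law. Our main result concerns two or more.

**Theorem 3.3.** *Let $K^0\ge2$ and $w_0=0$.*

*(i) Assume (A3) with $0\le\alpha<1$, and put*
$$
m^*_n=\kappa(1-\alpha)\frac{\log n}{\log L(n)}.
$$
*If $\liminf m_n/m^*_n>1$, the oracle properties hold. If $\limsup m_n/m^*_n<1$, then $\mathbb P[\mathcal E_n]\to1$.*

*(ii) If $c\le t\,\mathbb P[|\varepsilon|>t]\le C$ for large $t$, as for Cauchy errors, the oracle properties hold if and only if $m_n\to\infty$.*

*(iii) If $t\,\mathbb P[|\varepsilon|>t]\to0$, they hold for every sequence $(m_n)$, including $m_n=1$.*

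*(iv) They hold for every error law satisfying (A2) if and only if $\liminf m_n/\log n>0$.*

The tuning parameters play no role in this theorem. A slope pulled far away by an outlier receives a small adaptive weight, so the penalty does not resist it. For bounded regressors, a floor on the weights removes this weakness.

**Theorem 3.4.** *Let $\beta=\infty$ and $\lambda,\gamma,w_0>0$. Suppose that $\mathbb E|\varepsilon|^a<\infty$ for some $a>0$. Then there is a constant $m_0$ such that the oracle properties hold whenever $m_n\ge m_0$.*

## 4 Minimal length for selecting the number of phases

In this section $w_0=0$ and $K^0\ge0$ is unknown. We call a criterion *consistent* if its minimizer satisfies $\mathbb P[\hat K=K^0]\to1$ and has the oracle properties. We first minimize
$$
S^*(\mathbf l)+KB_n\tag{6}
$$
over all admissible segmentations, with no upper bound on $K$.

**Theorem 4.1.** *Let $B_n=o(n)$ and $B_n/(\lambda_n+\log n)\to\infty$.*

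*(i) If $\liminf m_n/\log n>0$, criterion (6) is consistent for every error law satisfying (A2).*

*(ii) Assume (A3) and $\log B_n/\log n\to\zeta$.*

- *If $\alpha\zeta>1$, the criterion is consistent for every sequence $(m_n)$.*
- *If $\alpha\zeta<1$ and $\liminf m_n/\mu_n(B_n)>1$, it is consistent.*
- *If $\alpha\zeta<1$ and $\limsup m_n/\mu_n(B_n)<1$, then $\mathbb P[\mathcal E_n]\to1$. If moreover $\alpha>1$, then $\mathbb P[\hat K>K^0]\to1$.*

Following Yao (1988) and Bai (1998), Ciuperca (2013) uses a criterion of the logarithmic form
$$
n\log\big(S^*(\mathbf l)/n\big)+KB_n,\tag{7}
$$
and studies it under a moment condition. We minimize (7) over admissible segmentations with $K\le\bar K$, for a fixed $\bar K\ge K^0+2$. When the mean is infinite, the logarithm inflates the effective penalty.

**Theorem 4.2.** *Assume (A3) with $\alpha>0$. Let $B_n=n^\zeta$ with $\gamma<\zeta<1$, and put $\zeta'=\zeta+(1/\alpha-1)_+$.*

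*(i) If $\zeta'<1$, the conclusions of Theorem 4.1(ii) hold for (7), with $\zeta'$ in place of $\zeta$ and $\mu_n(n^{\zeta'})$ in place of $\mu_n(B_n)$.*

*(ii) If $\zeta'>1$, then with high probability either $\hat K=0$ or $\mathcal E_n$ occurs. Hence, if $K^0\ge1$, no choice of $(m_n)$ makes (7) consistent.*

## 5 Examples

The simulations of Ciuperca (2013) use Gaussian regressors, $\lambda_m=m^{2/5}$ and $B_n=n^{5/8}$. The table gives the thresholds for these choices when the errors are Student with $\alpha$ degrees of freedom, centred at their $\tau$th quantile. We write $\ell_n=\log n/\log\log n$.

| $\alpha$ | $K^0\ge2$ known | criterion (6) | criterion (7), $K^0\ge1$ |
|---|---|---|---|
| $3$ | no restriction | no restriction | no restriction |
| $3/2$ | no restriction | $\ell_n/8$ | $\ell_n/8$ |
| $1$ (Cauchy) | $m_n\to\infty$ | $3\ell_n/4$ | $3\ell_n/4$ |
| $1/2$ | $\ell_n$ | $11\ell_n/8$ | never consistent |

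With $\lambda=0$ and $B_n=(\log n)^2$, the threshold for (6) is $2\log n/\log\log\log n$ in all four rows.

These are first-order asymptotic results. The factors $C^m$ and $c^m$ in Proposition 2.3 matter at practical sample sizes, so the table is not a numerical calibration. We do not treat the critical case $m_n\sim m_n^*$, or Schwarz terms with $B_n=O(\lambda_n+\log n)$.

## 6 Proofs

We use the convexity lemma of Pollard (1991): if random convex functions on $\mathbb R^{p+1}$ converge pointwise in probability to a finite deterministic function, then they converge uniformly on compact sets in probability.

We also use one deterministic inequality. The function $\rho$ is subadditive and 1-Lipschitz, and $\rho(e)+\rho(-e)=|e|$. Hence $\rho(e-a)-\rho(e)\ge\max(\tau_*|a|-|e|,\,-|a|)$. With $O=\{i\in I:|\varepsilon_i|>T\}$, this gives
$$
R_I(u)\ge\tau_*\sum_{i\in I\setminus O}|Z_i^tu|-\sum_{i\in O}|Z_i^tu|-|I|\,T.\tag{8}
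$$

### 6.1 Proofs of the propositions and theorems

**Proof of Proposition 2.3.** Write $L=L(T)$ and $q=e^{-L}$. The case $q=0$ is immediate, so assume $q>0$.

*Upper bound.* By (8), the event $G(I)>mT$ implies that $\sum_O|Z_i^tu|>\tau_*\sum_{I\setminus O}|Z_i^tu|$ for some $u$. In particular $O\neq\emptyset$. The set $O$ is independent of the design, so Lemma 2.2 gives
$$
\mathbb P[G(I)>mT]\le C^m\sum_{k=1}^m\binom mkq^k(k/m)^{m/\kappa}.
$$
Since $y\le e^y$, $\kappa\ge1$ and $H=\min(m,L)$,
$$
(kH/m)^{m/\kappa}\le e^{kH}\le e^{m+(k-1)L}.
$$
Thus $q^k(k/m)^{m/\kappa}\le qe^mH^{-m/\kappa}$, and summing over $k$ proves (3).

*Lower bound.* Choose a sign $\sigma$ with $\mathbb P[\sigma\varepsilon>T]\ge q/2$. If $\beta<\infty$, put $x_0=0$ and $a=H^{1/\beta}$. In this case the density of the first regressor $X_{i1}$ at $y$ is at least $ce^{-C|y|^\beta}$. If $\beta=\infty$, choose constants $x_0$ and $a>0$ such that this density is bounded below on $[x_0-2a,x_0+2a]$. In both cases,
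$$
\mathbb P[a\le X_{i1}-x_0\le2a]\ge e^{-CH},\qquad \mathbb P\Big[|X_{i1}-x_0|\le\frac{\tau_*a}{2H}\Big]\ge cH^{-1/\kappa}.
$$

Let $k=\lceil m/H\rceil$. Then $k\le m$, $kH\le2m$ and $(k-1)L\le m$. Require that $k$ given observations satisfy $\sigma\varepsilon_i>T$ and $a\le X_{i1}-x_0\le2a$, and that the others satisfy $|X_{i1}-x_0|\le\tau_*a/(2H)$. This event has probability at least
$$
(q/2)^ke^{-CkH}(cH^{-1/\kappa})^{m-k}\ge q\,c^mH^{-m/\kappa}.
$$

On this event, choose $u$ so that $Z_i^tu=\sigma T(X_{i1}-x_0)/(2a)$. For the $k$ given observations, $T/2\le\sigma Z_i^tu\le T<\sigma\varepsilon_i$, so each of their losses decreases by at least $\tau_*T/2$. Each other loss increases by at most $\tau_*T/(4H)$. Therefore
$$
G(I)\ge\frac{\tau_*kT}2-\frac{\tau_*mT}{4H}\ge\frac{\tau_*mT}{4H}.\qquad\blacksquare
$$

**Proof of Proposition 2.4.** (i) For each $\eta>0$, with high probability $\max_{i\le n}|\varepsilon_i|\le n^{1/\alpha+\eta}$. Then $\Gamma(J_n)\le h_nn^{1/\alpha+\eta}$, which is $o(t_n)$ for small $\eta$.

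(ii) Write $v_n=t_n/\log n$, $y_n=\log L(v_n)$ and $\mu_n=\mu_n(t_n)$. By (A3), $y_n\to\infty$ and $y_n\le\log\log v_n+C\le\log\log n+C$. Hence $\mu_n=o(\log n)$ and $\log\mu_n\sim\log\log n$.

Let $T=T_n$ satisfy $\log T\sim\log v_n$. By (A3) and the monotonicity of $L$, we have $e^{-L(T)}=n^{-\alpha\zeta+o(1)}$ and $\log L(T)\sim y_n$. It follows that $\log H\sim y_n$, uniformly in $m\ge\mu_n/2$. For these $m$, the right-hand sides of (3) and (4) are both of the form
$$
n^{-\alpha\zeta+o(1)}\;n^{-(1+o(1))(1-\alpha\zeta)m/\mu_n}.\tag{9}
$$

Suppose that $m_n\ge(1+\delta)\mu_n$ for some $\delta>0$. Fix $\eta>0$ and take $T=\eta t_n/h_n$. There are at most $nh_n$ short intervals, so (3) and (9) give
$$
\mathbb P[\Gamma(J_n)>\eta t_n]\le n^{-\delta(1-\alpha\zeta)+o(1)}\to0.
$$

Suppose instead that $m_n\le(1-\delta)\mu_n$, with $0<\delta<1/3$. Take $m=\lfloor(1-\delta)\mu_n\rfloor$ and $T=v_n(\log v_n)^2$. The interval $J_n$ contains $n^{1-o(1)}$ disjoint intervals of length $m$, and their gains are independent. By (4) and (9), the expected number of them with gain at least $\tau_*mT/(4H)$ is at least $n^{\delta(1-\alpha\zeta)+o(1)}$. So with high probability there is one. Finally $H\le L(T)\le C\log v_n$, whence
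$$
\frac{mT}{Ht_n}\ge\frac{c\log v_n}{y_n}\to\infty.\qquad\blacksquare
$$

**Proof of Proposition 3.2.** (i) We proceed in three steps.

*Step I: consistency.* By Lemma 3.1(iii), $S^*(\hat{\mathbf l})\le S^*(\mathbf l^0)\le\mathcal S_0+C\lambda_n$ with high probability. Lemma 3.1(i) then gives $d(\hat{\mathbf l})=o_{\mathbb P}(n)$. There are exactly $K^0$ estimated points, so by (A4)
$$
\Delta:=\sum_r|\hat l_r-l^0_r|=o_{\mathbb P}(n).
$$

*Step II: property (O1).* Put $e_n=n^{-1/2}+\Delta/n=o_{\mathbb P}(1)$ and $\chi(x)=\min(x,x^2)$. Below, $O_{\mathbb P}(a_n)$ denotes $a_n$ times a tight variable that does not depend on $u$, and inequalities hold with high probability.

Apply Lemma 2.1(i) to $M_r$ for each dyadic $x\in[n^{-1/2}/2,1]$. The total failure probability is at most $Ce^{-c\sqrt n}\log n$, and we obtain $D_{M_r}(u)\ge cn\chi(\|u\|)-C$ for all $u$. The same bound holds on $\hat I_r\cap I^0_r\supset M_r$, because the summands of $D$ are nonnegative.

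Kolmogorov's inequality gives $\max_{J\subset(0,n]}\|W_J\|=O_{\mathbb P}(\sqrt n)$. The set $\hat I_r\setminus I^0_r$ consists of at most two intervals adjacent to true change-points. By the strong law, the sum of $\|Z_i\|$ over this set is $O_{\mathbb P}(\Delta)$. Consequently
$$
\begin{aligned}
Q_{\hat I_r}(\theta^0_r+u)-Q_{\hat I_r}(\theta^0_r)&\ge cn\chi(\|u\|)-C-O_{\mathbb P}(ne_n)\|u\|\\
&\ge\tfrac c2\,n\chi(\|u\|)-O_{\mathbb P}(ne_n^2).
\end{aligned}\tag{10}
$$

Thus $\tilde\theta_{\hat I_r}-\theta^0_r=O_{\mathbb P}(e_n)$, and the weight of each nonzero slope equals $w_0+|\phi^0_{r,j}|^{-g}+O_{\mathbb P}(e_n)$. Moving from $\theta^0_r$ to $\theta^0_r+u$ therefore lowers the penalty by at most $O_{\mathbb P}(\lambda_n)\|u\|$. Since $\lambda_n\le\lambda ne_n$, the penalized objective also satisfies (10). In particular, $\hat\theta_r-\theta^0_r=O_{\mathbb P}(e_n)$.

As $\lambda_{|\hat I_r|}=\lambda_{n_r}(1+O(\Delta/n))$, the penalty at $\theta^0_r$ is $\Pi_r+O_{\mathbb P}(\lambda_ne_n)$, where
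$$
\Pi_r=\lambda_{n_r}\sum_{j:\,\phi^0_{r,j}\ne0}\big(w_0+|\phi^0_{r,j}|^{-g}\big)|\phi^0_{r,j}|.
$$
Hence $S(\hat I_r)=Q_{\hat I_r}(\theta^0_r)+\Pi_r+O_{\mathbb P}(ne_n^2)$. The same argument with $\Delta=0$ gives $S(I^0_r)=Q_{I^0_r}(\theta^0_r)+\Pi_r+O_{\mathbb P}(1)$. Now $S^*(\hat{\mathbf l})\le S^*(\mathbf l^0)$ and $ne_n^2\le2+2\Delta^2/n$ imply
$$
\sum_rQ_{\hat I_r}(\theta^0_r)-\mathcal S_0\le O_{\mathbb P}(1)+o_{\mathbb P}(1)\Delta.\tag{11}
$$

The left-hand side is a sum of $K^0$ terms $R_J(\pm(\theta^0_{r+1}-\theta^0_r))$, where $J$ is the interval between $l^0_r$ and $\hat l_r$. As a function of $|J|$, each term is a random walk with integrable increments. Its drift is positive, because $W_J$ is centred and $\mathbb ED_{\{i\}}(u)>0$ for $u\ne0$. By the strong law, the left-hand side of (11) is at least $c\Delta-O_{\mathbb P}(1)$. Therefore $\Delta=O_{\mathbb P}(1)$ and $e_n=O_{\mathbb P}(n^{-1/2})$, which proves (O1).

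*Step III: property (O2).* This step follows the standard argument of Zou (2006) and Wu and Liu (2009). Put
$$
V_n(v)=Q_{\hat I_r}(\theta^0_r+v/\sqrt{n_r})-Q_{\hat I_r}(\theta^0_r).
$$
Since $\Delta=O_{\mathbb P}(1)$, we have $V_n(v)=R_{I^0_r}(v/\sqrt{n_r})+o_{\mathbb P}(1)$ for each $v$. By (A2), $D_{I^0_r}(v/\sqrt{n_r})$ has mean tending to $f(0)v^t\Upsilon v/2$ and variance $O(n^{-1/2})$. The convexity lemma gives, uniformly on compact sets,
$$
V_n(v)=-n_r^{-1/2}v^tW_{I^0_r}+\tfrac12f(0)v^t\Upsilon v+o_{\mathbb P}(1).\tag{12}
$$
Being convex and bounded in probability on every ball, $V_n$ has a Lipschitz constant $O_{\mathbb P}(1)$ on every ball.

The vector $\hat v=\sqrt{n_r}(\hat\theta_r-\theta^0_r)$ is tight. If $\phi^0_{r,j}=0$, then $\tilde\phi_{\hat I_r,j}=O_{\mathbb P}(n^{-1/2})$. The coefficient of $|v_j|$ in the penalty is then at least $\lambda n^{\gamma+(g-1)/2}/O_{\mathbb P}(1)$, which tends to infinity. Hence $\hat v_j=0$ with high probability, since otherwise setting it to zero would lower the objective.

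On the coordinates in $\mathcal A_r$, the penalty varies by $O_{\mathbb P}(\lambda_n/\sqrt n)=o_{\mathbb P}(1)$ over compact sets. So (12) gives
$$
\hat v_{\mathcal A_r}=\big(f(0)\Upsilon_{\mathcal A_r}\big)^{-1}n_r^{-1/2}(W_{I^0_r})_{\mathcal A_r}+o_{\mathbb P}(1).
$$
The central limit theorem completes the proof of (O2).

(ii) Suppose that $\Gamma(M_1)>0$, and let $J\subset M_1$ attain this maximum. Form a segmentation from the two endpoints of $J$ and the points $l^0_3,\dots,l^0_{K^0}$. It is admissible for large $n$. By Lemma 3.1(ii), its cost is at most $\mathcal S_0-\Gamma(M_1)+Cn$. By Lemma 3.1(i), every segmentation with $K^0$ points and no short segment costs at least $\mathcal S_0-O_{\mathbb P}(\log n)$. Take $C_1=C+1$. $\blacksquare$

**Proof of Theorem 3.3.** By Proposition 3.2, it suffices to bound $\Gamma_n$ from above and $\Gamma(M_1)$ from below.

(i) Apply Proposition 2.4(ii) with $t_n=n$. By (A3), $\mu_n(n)\sim m^*_n$.

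(ii) and (iii). Suppose that $\mathbb P[|\varepsilon|>t]\le C/t$, and fix $\eta>0$. For $m<h_n$, take $T=\eta n/m$ in (3). For large $n$ we have $L(T)\ge\frac12\log n$. Hence, for every large fixed $m_1$,
$$
\limsup_n\mathbb P\big[G(I)>\eta n\text{ for some }I\text{ with }m_1\le|I|<h_n\big]\le\frac C\eta\sum_{m\ge m_1}m2^{-m}.
$$
The right-hand side tends to $0$ as $m_1\to\infty$. So $m_n\to\infty$ implies $\Gamma_n=o_{\mathbb P}(n)$.

In case (iii), intervals with $|I|<m_1$ have gain at most $m_1\max_{i\le n}|\varepsilon_i|=o_{\mathbb P}(n)$. Thus $\Gamma_n=o_{\mathbb P}(n)$ for every $(m_n)$.

For necessity in (ii), suppose that $m_n=m$ along a subsequence. Take $T=8C_1n/\tau_*$ in (4). Each of at least $cn$ disjoint intervals of length $m$ in $M_1$ has gain larger than $C_1n$ with probability at least $c/n$. By independence, $\limsup\mathbb P[\mathcal E_n]>0$, and (O1) fails.

(iv) Suppose that $m_n\ge a\log n$ with $a>0$. For a large enough constant $T$, the right-hand side of (3) is at most $n^{-2}$ for all $m\ge a\log n$ and large $n$. A union bound gives
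$$
\Gamma_n=O_{\mathbb P}(\log n),\tag{13}
$$
which proves sufficiency.

Conversely, suppose that $L_j:=(\log N_j/m_{N_j})^{1/2}\to\infty$ along a sequence of sample sizes $N_j$. After passing to a subsequence, $\sum_je^{-L_j}\le1/2$. Define the error law as a mixture. Give weight $e^{-L_j}$ to a law with mass $\tau$ below $-N_j^2$ and mass $1-\tau$ above $N_j^2$. Give the remaining weight to a Gaussian law with $\tau$th quantile zero. Then (A2) holds and $L(N_j^2)\le L_j$.

Take $n=N_j$, $m=m_n$ and $T=n^2$ in (4). An interval of length $m$ has gain at least $\tau_*n^2/4$ with probability at least $e^{-L_j}(c/L_j)^m=n^{-o(1)}$. There are $n^{1-o(1)}$ disjoint such intervals in $M_1$. Hence $\mathbb P[\mathcal E_{N_j}]\to1$. $\blacksquare$

**Proof of Theorem 3.4.** Fix an integer $k>2/a$ and take $T=\sqrt n$. The probability that some short interval contains $k$ errors larger than $T$ in absolute value is at most $n(Ch_nn^{-a/2})^k\to0$. We work on the complementary event.

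Let $\|X_i\|\le C_X$. Choose $m_0>k$ so that $k/(m_0-k)\le\tau_*$ and $w_0\lambda_{m_0}\ge2kC_X$. Let $I\subset I^0_r$ be short, with $m=|I|\ge m_0$, and let $u'$ denote the slope part of $u$.

For $i\in O$ and $i'\in I\setminus O$, we have $|Z_i^tu|\le|Z_{i'}^tu|+2C_X\|u'\|$. Averaging over $i'$ and summing over $i$ gives
$$
\sum_O|Z_i^tu|\le\tau_*\sum_{I\setminus O}|Z_i^tu|+2kC_X\|u'\|.
$$
By (8), $R_I(u)\ge-2kC_X\|u'\|-m\sqrt n$. The penalty at $\theta^0_r+u$ is at least $w_0\lambda_m(\|u'\|-\|\phi^0_r\|)$. Adding these bounds gives $\Gamma^*_n\le h_n\sqrt n+C\lambda_{h_n}=o(n)$, and Proposition 3.2(i) applies. $\blacksquare$

**Proof of Theorem 4.1.** Whenever consistency is claimed, $\Gamma_n=o_{\mathbb P}(B_n)$, by (13) or Proposition 2.4. Lemma 3.1(i) and (iii) then give, uniformly over admissible $\mathbf l$,
$$
S^*(\mathbf l)-S^*(\mathbf l^0)\ge c\,d(\mathbf l)-(K+K^0+1)\,o_{\mathbb P}(B_n).
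$$
If $K>K^0$, then $K+K^0+1\le(2K^0+2)(K-K^0)$, so the term $(K-K^0)B_n$ dominates the error. If $K<K^0$, then $d(\mathbf l)\ge cn$, which dominates $B_n$. Hence $\mathbb P[\hat K=K^0]\to1$, and Proposition 3.2(i) gives the oracle properties.

Below the threshold, $\Gamma(M_1)/B_n\to\infty$ in probability by Proposition 2.4. Add to $\mathbf l^0$ the endpoints of an interval attaining $\Gamma(M_1)$, and call the result $\mathbf l'$. With high probability it is admissible and, by Lemma 3.1(ii) and (iii),
$$
S^*(\mathbf l')\le\mathcal S_0-\Gamma(M_1)+C(\lambda_n+\log n).\tag{14}
$$
On the other hand, $\xi_n=o_{\mathbb P}(B_n)$. By Lemma 3.1(i), criterion (6) is therefore at least $\mathcal S_0-O_{\mathbb P}(\log n)$ on all segmentations without a short segment. Thus $\mathbb P[\mathcal E_n]\to1$.

If $\alpha>1$, then $\Gamma_n=o_{\mathbb P}(n)$ by Proposition 2.4(i). Lemma 3.1(i) then excludes $K<K^0$. By Proposition 3.2(i), the best segmentation with $K^0$ points has no short segment with high probability. So $\mathbb P[\hat K>K^0]\to1$. $\blacksquare$

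**Proof of Theorem 4.2.** With high probability $\mathcal S_0\ge cn$, and $\mathcal S_0\ge\tau_*\max_i|\varepsilon_i|\ge n^{1/\alpha-\eta}$ for each fixed $\eta>0$. For $0<s<\min(\alpha,1)$, we have $\mathcal S_0^s\le\sum_i|\varepsilon_i|^s=O_{\mathbb P}(n)$. Therefore
$$
B'_n:=B_n\mathcal S_0/n=n^{\zeta'+o_{\mathbb P}(1)}.
$$
Minimizing (7) is equivalent to minimizing $U(\mathbf l)+KB_n$, where $U(\mathbf l)=n\log(S^*(\mathbf l)/\mathcal S_0)$. Since $\log y\le y-1$,
$$
U(\mathbf l)\le B_n\,\big(S^*(\mathbf l)-\mathcal S_0\big)/B'_n.\tag{15}
$$
By Lemma 3.1(i), and because $K\le\bar K$,
$$
U(\mathbf l)\ge-O_{\mathbb P}(\log n)\quad\text{for all }\mathbf l\text{ without a short segment.}\tag{16}
$$

(i) The hypotheses are strict inequalities, so they remain valid when $\zeta'$ is changed slightly. In the cases where consistency is claimed, Proposition 2.4 with $t_n=n^{\zeta'-\eta}$ and small $\eta$ gives $\Gamma_n+\xi_n+\lambda_n=o_{\mathbb P}(B'_n)$. Also $B'_n=o_{\mathbb P}(n)$. Lemma 3.1 now yields, uniformly in $\mathbf l$:

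- $U(\mathbf l^0)\le o_{\mathbb P}(B_n)$ and $U(\mathbf l)\ge-o_{\mathbb P}(B_n)$;
- $U(\mathbf l)\ge n\log(1+cn/\mathcal S_0)\ge cB_n\,n/B'_n$ if $K<K^0$.

Hence $\mathbb P[\hat K=K^0]\to1$, and Proposition 3.2(i) applies.

Below the threshold, Proposition 2.4 with $t_n=n^{\zeta'+\eta}$ gives $\Gamma(M_1)/B'_n\to\infty$ in probability. By (14) and (15), $U(\mathbf l')/B_n\to-\infty$. Together with (16), this gives $\mathbb P[\mathcal E_n]\to1$. If $\alpha>1$, then $\Gamma_n=o_{\mathbb P}(n)$. The bound above for $K<K^0$ remains valid, and $K=K^0$ is excluded as in Theorem 4.1.

(ii) By Lemma 3.1(ii) and (15), the segmentation with $K=0$ has $U\le CB_nn/B'_n=o_{\mathbb P}(B_n)$. By (16), every segmentation with $K\ge1$ and no short segment has $U+KB_n\ge B_n-O_{\mathbb P}(\log n)$. $\blacksquare$

### 6.2 Proofs of the lemmas

**Proof of Lemma 2.1.** For every unit vector $v$, $\mathbb P[Z_1^tv=0]=0$. By compactness of the unit sphere, there exist $\eta>0$ and finitely many pairs $(E_h,\sigma_h)$ with the following properties. Each $E_h$ is a bounded set with $\mathbb P[Z_1\in E_h]>0$, each $\sigma_h$ is a sign, and every unit $v$ satisfies $\inf_{z\in E_h}\sigma_hz^tv\ge2\eta$ for some $h$. Reduce $\eta$ so that $f$ is bounded below on $[-\eta,\eta]$.

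The number $N_h$ of indices $i\in I$ with $Z_i\in E_h$ and $0<\sigma_h\varepsilon_i<\eta x$ is binomial with mean at least $cmx$. By Chernoff's bound, all the $N_h$ exceed half their means, except with probability $Ce^{-cmx}$. If $\|u\|\ge x$ and $h$ corresponds to $u/\|u\|$, each of these indices contributes at least $2\eta\|u\|-\eta x\ge\eta\|u\|$ to $D_I(u)$. This proves (i).

The summands of $W_I$ are centred and have exponential moments. Bernstein's inequality gives $\|W_I\|\le c_0mx$, except with probability $Ce^{-cmx^2}$. Then $R_I(u)\ge c_0mx\|u\|$ for $\|u\|\ge x$, and $R_I(u)\ge-c_0mx\|u\|$ for $\|u\|<x$. In both cases (ii) follows. $\blacksquare$

**Proof of Lemma 2.2.** Put $\Lambda_N=\min_{\|u\|=1}\sum_{i\le N}|Z_i^tu|$. We first prove, by a standard net argument, that
$$
\mathbb P[\Lambda_N\le Ns]\le C^Ns^{N-p-1}\qquad(N\ge p+1,\ s>0).\tag{17}
$$

Write $z=(1,x^t)^t$ and $\nu(dx)=e^{\|z\|}f_X(x)\,dx$. By (A1), the density of $\nu$ is at most $Ce^{-2\|x\|}$. Its projection on any unit direction therefore has density at most $Ce^{-|y|}$.

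Let $v=(v_0,v')$ be a unit vector. We claim that $\nu\{|z^tv|\le t\}\le Ct$ for all $t>0$. This is clear if $t\ge1/4$ or $\|v'\|\ge1/2$. Otherwise $|v_0|>1/2$, so $|x^tv'|\ge1/4$ on the set. The set is then empty if $v'=0$. If $v'\ne0$, its measure is at most $Ct\|v'\|^{-1}e^{-1/(4\|v'\|)}\le Ct$.

Integrating the claim gives $\mathbb E\exp(\|Z_1\|-|Z_1^tv|/s)\le Cs$. For $s\le1$, take an $s$-net of the unit sphere with at most $(3/s)^{p+1}$ points. If $\Lambda_N\le Ns$, some point $v$ of the net satisfies
$$
\sum_{i\le N}\big(|Z_i^tv|/s-\|Z_i\|\big)\le N.
$$
By Markov's inequality, this has probability at most $e^N(Cs)^N$ for each $v$. A union bound proves (17) for $s\le1$, and the case $s>1$ is trivial.

We turn to the lemma. If $k>m/2$ or $m<4(p+1)$, it holds by enlarging $C$. Otherwise put $N'=m-k-p-1$ and $V=\sum_{i\le k}\|Z_i\|$. The event in the lemma implies
$$
\min_{\|u\|=1}\sum_{k<i\le m}|Z_i^tu|<V/\tau_*.
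$$
The two sides are independent, so (17) bounds the probability by $C^m\,\mathbb E(V/m)^{N'}$.

If $\beta=\infty$, then $V\le Ck$. If $\beta<\infty$, put $\Sigma=\sum_{i\le k}\|Z_i\|^\beta$. Hölder's inequality gives $V/m\le(k/m)^{1/\kappa}(\Sigma/m)^{1/\beta}$. For a small enough $c>0$,
$$
\mathbb E(\Sigma/m)^{N'/\beta}\le\mathbb E\max(1,\Sigma/m)^m\le C^m\,\mathbb Ee^{c\Sigma}\le C^m.
$$
In both cases the probability is at most $C^m(k/m)^{N'/\kappa}$. The lemma follows because $(m/k)^{k+p+1}\le e^mm^{p+1}\le C^m$. $\blacksquare$

**Proof of Lemma 3.1.** Choose $\delta\in(0,1]$ with $\|\theta^0_{r+1}-\theta^0_r\|\ge2\delta$ for all $r$. Call a pure interval *regular* if it is not short, or if one of its endpoints is among $l^0_0,\dots,l^0_{K^0+1}$. We claim that, with high probability, every regular interval satisfies
$$
R_I(u)\ge c|I|\,\mathbb 1_{\|u\|\ge\delta}-\xi_n\qquad\text{for all }u,\tag{18}
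$$
with $\xi_n=O_{\mathbb P}(\log n)$.

For $|I|\ge h_n$, apply Lemma 2.1(ii) with $x=(h_n/|I|)^{1/2}$ and with $x=\delta/4$. The total failure probability is at most $Cn^2e^{-ch_n}$, which tends to zero if $A$ is large. The first choice gives $R_I\ge-2c_0h_n$ and, for $I\subset I^0_r$,
$$
\|\tilde\theta_I-\theta^0_r\|\le2(h_n/|I|)^{1/2}.\tag{19}
$$
The second gives $R_I(u)\ge c_0\delta^2|I|/8$ for $\|u\|\ge\delta$.

For the short regular intervals, Lemma 2.1(ii) with $x=1$ gives $\mathbb P[G(I)>2c_0|I|]\le Ce^{-c|I|}$. By the Borel–Cantelli lemma, $\sup_kG((0,k])/k$ is almost surely finite for an infinite i.i.d. sample. Hence $\max G(I)/|I|=O_{\mathbb P}(1)$ over the intervals with an endpoint among $l^0_0,\dots,l^0_{K^0+1}$. This proves (18).

(i) As in Bai (1998), cut the segments of $\mathbf l$ at the true change-points. This produces at most $K+K^0+1$ pieces. A piece that is not regular is a whole segment, pure and short, so its cost is at least $\sum_I\rho(\varepsilon_i)-\Gamma^*_n$. No such piece exists if $K\le1$ or if $\mathbf l$ has no short segment.

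For every other segment $I$, use $S(I)\ge Q_I(\tilde\theta_I)$ and apply (18) to each of its pieces. Suppose that $d(\mathbf l)>0$ and that the maximum defining it is attained at $l^0_r$. The segment containing $l^0_r$ has a piece of length at least $c\,d(\mathbf l)$ on each side of that point. Its fitted parameter is at distance at least $\delta$ from $\theta^0_r$ or from $\theta^0_{r+1}$. The indicator in (18) therefore contributes the term $c\,d(\mathbf l)$.

(ii) By Chernoff's bound, with high probability $\sum_I\|Z_i\|\le C(|I|+\log n)$ for all intervals. The second inequality follows from $\min Q_I\le Q_I(0)$.

For the first, set to zero the slopes of $\tilde\theta_I$ whose absolute value is at most $1$. This increases $Q_I$ by at most $C\sum_I\|Z_i\|$. Since $g\ge1$, each remaining slope has penalty $\lambda_{|I|}|\tilde\phi_{I,j}|^{1-g}\le\lambda|I|$.

(iii) By (19), the weights of the nonzero slopes are bounded on these intervals. Evaluate (5) at $\theta^0_r$. $\blacksquare$
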